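\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{The exact price of pointwise adaptation\\ for regression with log-concave errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
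\maketitle

\begin{abstract}
For regression with i.i.d.\ errors of known log-concave density, the cost of estimating at a point without knowing the local regularity is determined up to constants, in $L^r$-risk. A procedure based on likelihood intervals satisfies a non-asymptotic oracle inequality with a matching lower bound. For H\"older classes and a regular design, the adaptive rate arises from the minimax rate by replacing the Hellinger affinity with the affinity of order $1-1/\log n$. The loss in sample size can be $(\log n)^\gamma$ for any $\gamma\in[0,1]$. There is no loss if and only if the errors are bounded and the mass within distance $\delta$ of each end point is comparable to the squared Hellinger distance of a shift by $\delta$. In that case the error law need not be known either, provided that its support is centred at zero and the regression function is H\"older continuous on the whole domain. Finally, for local midranges under uniform errors and $r>1$, every rule that uses only the values of the base estimators loses a logarithm, while selection with one additional statistic loses only a constant.
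\end{abstract}

\noindent{\sl 2020 Mathematics Subject Classification}. Primary 62G08; secondary 62C20, 62G20, 62G32.

\section{Introduction}

Suppose that we observe
\[ Y_i=g(x_i)+\eps_i,\quad i=1,\ldots,n,\]
at deterministic points $x_i$ of a set $\mathcal X$, with i.i.d.\ errors $\eps_i$. The value $g(x)$ at a given point is to be estimated, and the risk of an estimator $T$ is $\norm{T-g(x)}_r=\E_g[\abs{T-g(x)}^r]^{1/r}$ for some $r\ge1$. Except in Section \ref{SecUnknown}, the errors have a known log-concave density $f=e^{-\rho}$. These are the laws for which maximum likelihood is M-estimation with a convex contrast $\rho$. Neither symmetry nor finite Fisher information is assumed.

If the regularity of $g$ is unknown, the size of the neighbourhood of $x$ must be chosen from the data. For Gaussian errors this costs a factor $\log n$ in the sample size (Lepski 1990, Brown and Low 1996), and Cai and Low (2005) give a general Gaussian theory. The logarithm has also been found necessary in irregular models, by Chichignoud (2012) for multiplicative uniform noise and by Jirak, Meister and Rei\ss\ (2014) for one-sided errors. It may thus look like a feature of pointwise loss that has little to do with the noise.

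Our starting point is the work of Rei\ss, Rozenholc and Cuenod (2009), who ask how to choose optimally among local M-estimators. They argue that the choice should not rest on the values of these estimators alone, as it does in Lepski's method, and they support this by a variance comparison and by simulations. Their risk bound, derived for base estimators with root-$N$ rate and moderate deviations of Gaussian type, still contains the usual logarithm. Two questions remain. What is the smallest possible price of adaptation for a given error law? And can additional statistics improve the \emph{rate} of a selection rule?

We answer the first question for every log-concave $f$. For $\tau\ge2$ put
\begin{equation}\label{EqD}
 D_\tau(\delta):=-\log\int f(y-\delta)^{1-1/\tau}f(y)^{1/\tau}\,dy,\qquad
 \underline D_\tau(\delta):=D_\tau(\delta)\wedge D_\tau(-\delta).
\end{equation}
For $\beta$-H\"older functions observed on a regular grid in dimension $d$, the minimax rate and the optimal adaptive rate are given by
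\[ n\delta^{d/\beta}D_2(\delta)=1\qquad\text{and}\qquad n\delta^{d/\beta}\underline D_{\log n}(\delta)=1,\]
respectively (Theorem \ref{ThmRates}). Here the adaptive estimator uses an upper bound on $\beta$. The upper bounds come from a non-asymptotic oracle inequality, which is optimal at every neighbourhood, with constants that do not depend on $f$ (Theorems \ref{ThmOracle} and \ref{ThmLower}). The two rates are of the same order if and only if $f$ has bounded support and the mass within distance $\delta$ of each of its end points is of order $D_2(\delta)$ (Theorem \ref{ThmFree}).

\begin{example}
Let the errors be $\mathrm{Beta}(\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2\ge1$. If $\alpha_1=\alpha_2<2$, adaptation is free. In all other cases it costs the full factor $\log n$ in the sample size. Uniform and exponential errors share the minimax rate $n^{-\beta/(\beta+d)}$, but only under uniform errors can it be attained adaptively.
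\end{example}

The gain does not depend on knowing $f$. One estimator, computed by linear programming, attains the minimax rate for all log-concave laws that permit free adaptation, if the support is centred at zero and $g$ is H\"older on the whole cube. More generally it has the rate $n^{-\beta/(\alpha\beta+d)}$ whenever the mass near both end points is of order $\delta^\alpha$, with $\alpha$, $\beta$, the width and the shape of the law all unknown (Theorem \ref{ThmUnknown}). The closest earlier results, both for $d=1$, are the non-adaptive rates of M\"uller and Wefelmeyer (2010) for local midranges and the adaptive rate $(n/\log n)^{-\beta/(\alpha\beta+1)}$ of Jirak et al.\ (2014), who use one end point. Chichignoud and Lederer (2014) adapt to regular noise and to smoothness at the usual logarithmic cost. Compton and Valiant (2025) and Wang and Gao (2026) adapt to symmetric log-concave noise in the location model, where no neighbourhood has to be chosen.

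The answer to the second question is yes. For local midranges under uniform errors and $r>1$, any measurable function of the base estimators that is rate-optimal for constant $g$ loses a factor $\log n$ on some step function. Selection among the same estimators with the help of the local ranges loses only a constant (Theorem \ref{ThmValues}).

Section \ref{SecProc} describes the procedure. Sections \ref{SecError} and \ref{SecAsymp} contain the non-asymptotic and the asymptotic theory. Unknown error laws are treated in Section \ref{SecUnknown} and rules based on estimator values in Section \ref{SecValues}. Two longer arguments are given in Section \ref{SecApp}.

\section{The procedure}\label{SecProc}

\subsection{Main ideas}

Let $x\in U_0\subset\cdots\subset U_K$ be neighbourhoods. In the form due to Goldenshluger and Nemirovski (1997), Lepski's method compares intervals of prescribed width around the local estimators. A small neighbourhood can spoil the much better accuracy of a large one. Its interval may therefore miss the target only with a probability $e^{-\tau}$, where $\tau$ is of order $\log n$.

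Take $N$ observations of a constant with errors uniform on $[-1,1]$. The error of the midrange exceeds $z\in[0,1]$ with probability $(1-z)^N$, so for $\tau\le N$ the prescribed width must be of order $\tau/N$. On the other hand, $[\max_iY_i-1,\min_iY_i+1]$ never misses the target and has mean length $4/(N+1)$. It is occasionally long, but this does little harm. What adaptation requires is very reliable coverage together with small \emph{typical} length.

The underlying testing problem thus has one error probability of order $e^{-\tau}$ and one of constant order. Affinities like \eqref{EqD} are known to govern the sample size of such asymmetric tests, see Pensia, Jog and Loh (2024). We shall see that likelihood ratio intervals have the right random length for every log-concave law. For local selection by likelihood ratios in exponential families, see Katkovnik and Spokoiny (2008).

\subsection{The algorithm}\label{SecAlgo}

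To include local polynomials we work with blocks inside each neighbourhood. Jirak et al.\ (2014) use a similar subdivision in their error analysis.

\begin{assumption}\label{AssBlocks}
$\mathcal P$ is a linear space of real functions on $\mathcal X$ that contains the constants. Each $U_k$ contains $J$ subsets, called blocks, with at least $N_k$ design points each, where $N_0\ge1$ and $N_{k+1}\ge2N_k$. For every $k$ and $P\in\mathcal P$ there is a block of $U_k$ on which $P\ge\abs{P(x)}/2$ throughout or $P\le-\abs{P(x)}/2$ throughout.
\end{assumption}

If $\mathcal P$ consists of the constants, then $U_k$ itself can serve as the only block, for any design.

\begin{example}\label{ExGrid}
Let $\mathcal X=[0,1)^d$ with the $n=\nu^d$ design points $\{0,1/\nu,\ldots,1-1/\nu\}^d$, and let $\mathcal P$ be the polynomials of degree at most $\ell$. Put $q=4d\ell^2+1$. The $U_k$ are the half-open dyadic cubes containing $x$ whose side $h_k$ lies in $[2q/\nu,1]$. The blocks of a cube are its $J=q^d$ congruent subcubes. With $N_k=n(h_k/(2q))^d$, a block contains at least $N_k\vee2$ design points and a cube at most $\kappa N_k$, where $\kappa=(4q)^d$. By Markov's inequality for polynomials, each partial derivative of $P$ is bounded on $U_k$ by $2\ell^2h_k^{-1}\sup_{U_k}\abs P$. Hence $P$ varies by at most $\frac12\sup_{U_k}\abs P$ on a block, and Assumption \ref{AssBlocks} holds.
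\end{example}

A \emph{location statistic} is a real function on $\R^N$ which is non-decreasing in each coordinate and commutes with adding a constant to all coordinates. It is then $1$-Lipschitz in the maximum norm. Let two location statistics $a,b$ be given for each $k$ and each block $B$ of $U_k$. They play the role of a lower and an upper confidence bound. For a vector $y$ of residuals, with restrictions $y_B$, we measure the misfit on $U_k$ by
\[ v_k(y):=\max_{B}\,\max\big(a(y_B),-b(y_B),0\big).\]
Writing $Y-P$ for $(Y_i-P(x_i))_i$, the estimator is computed as follows:
\begin{itemize}
\item for $k=0,\ldots,K$ put
\[ L_k:=\inf_{P\in\mathcal P}\big\{P(x)+2v_k(Y-P)\big\},\qquad R_k:=\sup_{P\in\mathcal P}\big\{P(x)-2v_k(Y-P)\big\};\]
\item start with $\hat\theta_K:=(L_K+R_K)/2$;
\item for $k=K-1,\ldots,0$ put $\hat\theta_k:=\med(L_k,\hat\theta_{k+1},R_k)$;
\item return $\hat\theta:=\hat\theta_0$.
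\end{itemize}
For local constants with one block and $a\le b$, we have $[L_k,R_k]=[a,b]$. The estimate is then projected in turn onto the intervals of smaller and smaller neighbourhoods.

It remains to specify $a$ and $b$. We use the version of $f$ for which $\{f>0\}$ is an open interval $(w_-,w_+)$, possibly unbounded. For $y\in\R^N$ let $p_y(t):=\prod_if(y_i-t)$ and
\begin{equation}\label{Eqab}
\begin{split}
a(y)&:=\sup\big\{t:\ \max\nolimits_iy_i-t\ge w_+\text{ or }p_y(u)>e^\tau p_y(t)\text{ for some }u>t\big\},\\
b(y)&:=\inf\big\{t:\ \min\nolimits_iy_i-t\le w_-\text{ or }p_y(u)>e^\tau p_y(t)\text{ for some }u<t\big\}.
\end{split}
\end{equation}
Unless $p_y$ vanishes identically, these are the end points of the likelihood interval $\{p_y\ge e^{-\tau}\sup p_y\}$. On the blocks of $U_k$ we use the critical value
\begin{equation}\label{EqTau}
 \tau_k:=A\big(1+\log(N_K/N_k)\big),\qquad A:=4r+2.
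\end{equation}

\section{Error analysis}\label{SecError}

\subsection{Propagation}

The first bound is deterministic and holds for arbitrary location statistics. Put
\[ V_k(g):=\inf_{P\in\mathcal P}\sup_{U_k}\abs{g-P},\qquad
W_k:=\max_B\big(\abs{a(\eps_B)}\vee\abs{b(\eps_B)}\big),\qquad Z_k:=v_k(\eps),\]
where $B$ runs through the blocks of $U_k$. Note that $0\le Z_k\le W_k$.

\begin{proposition}\label{PropDet}
Under Assumption \ref{AssBlocks} we have for every $k$
\[ \abs{\hat\theta-g(x)}\le3V_k(g)+2\max(Z_0,\ldots,Z_{k-1},W_k).\]
\end{proposition}

\begin{proof}
Write $L_j(y),R_j(y)$ to indicate the data. If $P\ge\abs{P(x)}/2$ on a block $B$ of $U_j$, then $b((\eps-P)_B)\le W_j-\abs{P(x)}/2$. If $P\le-\abs{P(x)}/2$ on $B$, then $a((\eps-P)_B)\ge\abs{P(x)}/2-W_j$. In both cases $\abs{P(x)}-2v_j(\eps-P)\le2W_j$. Together with the choice $P=0$ this gives
\[ -2W_j\le L_j(\eps)\le2Z_j,\qquad-2Z_j\le R_j(\eps)\le2W_j.\]
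In particular $L_j$ and $R_j$ are finite for every data vector. They are $2$-Lipschitz in the maximum norm over $U_j$, and adding $P\in\mathcal P$ to the data adds $P(x)$ to both.

Take $P\in\mathcal P$, put $V=\sup_{U_k}\abs{g-P}$ and $M=2V+2\max(Z_0,\ldots,Z_{k-1},W_k)$. Then both $L_k(Y)$ and $R_k(Y)$ are within $M$ of $P(x)$, and so is $\hat\theta_k$. For $j<k$ we have $L_j(Y)\le P(x)+M$ and $R_j(Y)\ge P(x)-M$. A median of three numbers obeys every one-sided bound that two of them obey. Hence $\abs{\hat\theta_j-P(x)}\le M$ by downward induction. Add $\abs{P(x)-g(x)}\le V$ and take the infimum over $P$.
\end{proof}

Neighbourhoods smaller than $U_k$ thus matter only when their intervals miss the target in the pure noise situation.

\subsection{Stochastic error levels}

\begin{definition}
For $N>0$ and $\tau\ge2$ let
\[ s(N,\tau):=\sup\{\delta\ge0:\ N\underline D_\tau(\delta)\le1\},\qquad \sigma_k:=s(N_k,\tau_k).\]
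\end{definition}

The function $D_2$ is even and is related to the Hellinger distance $H$ by
\[ H^2(\delta):=\int\big(\sqrt{f(y-\delta)}-\sqrt{f(y)}\big)^2dy=2\big(1-e^{-D_2(\delta)}\big).\]
So $s(N,2)$ is the usual two-point rate for a location parameter.

\begin{lemma}\label{LemD}
$D_\tau:\R\to[0,\infty]$ is convex, finite near zero, and vanishes only at zero. In particular $0<s(N,\tau)<\infty$. Moreover:
\begin{enumerate}
\item $ND_\tau(\delta)\ge\abs\delta/s(N,\tau)$ if $\abs\delta>s(N,\tau)$.
\item With $m=2\vee(\tau'/\tau)$ we have $D_{\tau'}\ge D_\tau/m$ and $s(N',\tau')\le(1\vee mN/N')\,s(N,\tau)$.
\item $H(\delta)\le H(\delta')\le\lceil\delta'/\delta\rceil H(\delta)$ for $0<\delta\le\delta'$.
\item $s(N',2)\ge\frac13(N/N')^{1/2}s(N,2)$ for $1\le N'\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand in \eqref{EqD} is log-concave in $(y,\delta)$, and marginals of log-concave functions are log-concave (Pr\'ekopa 1973). So $D_\tau$ is convex. It is finite when the two supports overlap. By H\"older's inequality it is positive for $\delta\ne0$. Consequently $D_\tau(\delta)/\abs\delta$ is non-decreasing in $\abs\delta$ on either half-line, which gives (a).

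Again by H\"older's inequality, $D_{1/\lambda}(\delta)$ is a non-negative concave function of $\lambda\in(0,1)$, or identically infinite. Its quotient by $\lambda$ is thus non-increasing and its quotient by $1-\lambda$ is non-decreasing. This yields $D_{\tau'}\ge(\tau/\tau')D_\tau$ for $\tau'\ge\tau$ and $D_{\tau'}\ge D_\tau/2$ for $2\le\tau'\le\tau$. The second part of (b) now follows from (a).

Part (c) follows from monotonicity and the triangle inequality. For (d) let $\delta<s(N,2)$ and $j=\lfloor(N/(2N'))^{1/2}\rfloor$. By (c), $1-e^{-D_2(j\delta)}\le j^2/N\le1/(2N')$, whence $D_2(j\delta)\le1/N'$. So $s(N',2)\ge(j\vee1)s(N,2)$.
\end{proof}

\begin{lemma}\label{LemInterval}
The functions $a,b$ in \eqref{Eqab} are location statistics. For $N$ independent errors $\eps=(\eps_i)$ and all $u>0$,
\[ \PP\big(a(\eps)>0\text{ or }b(\eps)<0\big)\le e^{-\tau},\qquad
\PP\big(\abs{a(\eps)}\vee\abs{b(\eps)}>u\big)\le2e^{1-u/s(N,\tau)}.\]
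\end{lemma}

\begin{proof}
We argue for $a$; the arguments for $b$ follow by reflection. We have $a(y)=\sup\{t:y-t\in\mathcal C\}$ with
\[ \mathcal C:=\big\{y:\ \max\nolimits_iy_i\ge w_+\text{ or }p_y(u)>e^\tau p_y(0)\text{ for some }u>0\big\}.\]
Let $y\in\mathcal C$ and $y'\ge y$ coordinatewise. We claim $y'\in\mathcal C$, and may assume $\max_iy_i'<w_+$. Then $p_y(u)>e^\tau p_y(0)$ for some $u>0$, so all of $y_i-u$, $y_i$, $y_i'-u$, $y_i'$ lie in $(w_-,w_+)$. The ratio $f(z-u)/f(z)$ is non-decreasing there by log-concavity, and the claim follows. The vector $(z,\ldots,z)$ belongs to $\mathcal C$ for large $z$, but not if $f(z)$ is close to $\sup f$. So $a$ is finite, and it is a location statistic.

Write $p=p_\eps$. Almost surely $p(0)>0$. If $a(\eps)>0$, then $\eps\in\mathcal C$ and so $p(0)<e^{-\tau}\sup p$. The event $b(\eps)<0$ has the same consequence. Given the differences $\eps_i-\eps_1$, the variable $\eps_1$ has a log-concave density $\pi$, and $p(0)/\sup p=\pi(\eps_1)/\sup\pi$. Let $\Pi$ be the distribution function of $\pi$. The function $\pi\circ\Pi^{-1}$ is non-negative and concave on $(0,1)$, since its derivative is $(\log\pi)'\circ\Pi^{-1}$. It is therefore below $e^{-\tau}$ times its supremum on a set of measure at most $e^{-\tau}$, a fact also found in Lov\'asz and Vempala (2007). This proves the first bound.

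If $a(\eps)<-u$, then $\eps+u\notin\mathcal C$ and so $p(0)\le e^\tau p(-u)$. If $a(\eps)>u$, then $p(u')>p(u)$ for some $u'>u$, and log-concavity of $p$ forces $p(u)\ge p(0)$. Hence $\abs{a(\eps)}\vee\abs{b(\eps)}>u$ implies $p(\pm u)\ge e^{-\tau}p(0)$ for one of the signs. By Markov's inequality,
\[ \PP\big(p(\pm u)\ge e^{-\tau}p(0)\big)\le e\,\E\big[(p(\pm u)/p(0))^{1/\tau}\big]=e^{1-ND_\tau(\mp u)}.\]
For $u>s(N,\tau)$ apply Lemma \ref{LemD}(a). For smaller $u$ the assertion is trivial.
\end{proof}

\subsection{Total risk bound}

\begin{theorem}\label{ThmOracle}
Let $f$ be log-concave and grant Assumption \ref{AssBlocks}. The estimator defined with \eqref{Eqab} and \eqref{EqTau} satisfies for every function $g$
\[ \norm{\hat\theta-g(x)}_r\le\min_{0\le k\le K}\big(3V_k(g)+C\sigma_k\big),\]
where $C$ depends only on $r$ and $J$.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $r$ and $J$. Put $m_j=N_K/N_j$. Since $\tau_j/\tau_K\le m_j$, Lemma \ref{LemD}(b) gives $\sigma_K\le2\sigma_j$ and $\sigma_j\le2m_j^2\sigma_K$. Lemma \ref{LemInterval} gives $\norm{W_j}_{2r}\le C_1\sigma_j$ and $\PP(Z_j>0)\le Jm_j^{-4r-2}$. By the Cauchy--Schwarz inequality,
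\[ \E[Z_j^r]\le\norm{W_j}_{2r}^r\,\PP(Z_j>0)^{1/2}\le C_2\sigma_K^r/m_j.\]
As $\sum_j1/m_j\le2$, we obtain $\E[W_k^r]+\sum_{j<k}\E[Z_j^r]\le C_3\sigma_k^r$. Now apply Proposition \ref{PropDet}.
\end{proof}

\subsection{Optimality}

The constrained risk inequality of Brown and Low (1996) involves the $\chi^2$-divergence, which is infinite for every shift of a bounded law. We replace it by the following bound, which is valid for any error density.

\begin{lemma}\label{LemLower}
For every estimator $T$, every $g$ and every $\tau\ge2$, with $u=g(x)$,
\[ \exp\Big(-\sum_{i=1}^nD_\tau(g(x_i))\Big)\le\PP_0\big(\abs T\ge\abs u/2\big)^{1/\tau}+\PP_g\big(\abs{T-u}\ge\abs u/2\big)^{1/2}.\]
\end{lemma}

\begin{proof}
The left-hand side is $\int(d\PP_g)^{1-1/\tau}(d\PP_0)^{1/\tau}$. Split the integral according to whether $\abs T\ge\abs u/2$, apply H\"older's inequality to both parts and use $1-1/\tau\ge1/2$.
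\end{proof}

An estimator that is efficient for $g\equiv0$ cannot improve any of the levels $\sigma_k$ by more than a constant.

\begin{theorem}\label{ThmLower}
In the setting of Theorem \ref{ThmOracle}, let each $U_k$ contain at most $\kappa N_k$ design points. Suppose that $\E_0[\abs T^r]^{1/r}\le C_0\sigma_K$. Then for every $k$ there is a multiple $g$ of ${\bf 1}_{U_k}$, so that $V_k(g)=0$, with
\[ \norm{T-g(x)}_r\ge c\,\sigma_k.\]
The constant $c>0$ depends only on $r$, $\kappa$ and $C_0$.
\end{theorem}

\begin{proof}
Put $m=N_K/N_k$ and $\eta=1/(8A\kappa)$. By convexity, one of the numbers $u=\pm\eta\sigma_k$ satisfies $N_kD_{\tau_k}(u)\le\eta$. Parts (b) and (d) of Lemma \ref{LemD} give
\[ \sigma_K\le\tfrac A2s(N_K,2)\le\tfrac{3A}2m^{-1/2}s(N_k,2)\le3Am^{-1/2}\sigma_k.\]
Let $c_0>0$ be small. If the risk at zero exceeds $c_0\sigma_k$, take $g\equiv0$. Otherwise the geometric mean of the two bounds on this risk yields
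\[ \PP_0\big(\abs T\ge\abs u/2\big)\le2\eta^{-1}(3AC_0c_0)^{1/2}m^{-1/4}\le(em)^{-1/4}=e^{-\tau_k/(4A)},\]
if $c_0$ is small enough. For $g=u{\bf 1}_{U_k}$, Lemma \ref{LemLower} then shows
\[ \PP_g\big(\abs{T-u}\ge\eta\sigma_k/2\big)^{1/2}\ge e^{-1/(8A)}-e^{-1/(4A)}>0.\qedhere\]
\end{proof}

\section{Asymptotic risk}\label{SecAsymp}

\subsection{General result}

In this section and the next we work in the setting of Example \ref{ExGrid}, with a fixed error law and $n\to\infty$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, $g$, $x$, $\delta$ or $\tau$. Let $\Sigma(\beta,L)$ be the class of functions on $[0,1)^d$ whose derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. For $\beta\le\ell+1$ its elements satisfy $V_k(g)\lesssim h_k^\beta$. Put $\mathcal R_n(T,\beta):=\sup_{g\in\Sigma(\beta,L)}\norm{T-g(x)}_r$ and
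\begin{align*}
\varphi_n(\beta)&:=\sup\{\delta\ge0:\ n\delta^{d/\beta}D_2(\delta)\le1\},\\
\psi_n(\beta)&:=\sup\{\delta\ge0:\ n\delta^{d/\beta}\underline D_{\log n}(\delta)\le1\}.
\end{align*}
Lemma \ref{LemD} shows that $\delta^2\lesssim H^2(\delta)\asymp D_2(\delta)\lesssim\delta$ for small $\delta>0$, and that $D_2/\tau\le D_\tau\le2D_2$. For large $n$ the defining inequality of $\varphi_n=\varphi_n(\beta)$ is therefore an equality at $\varphi_n$, and
\begin{equation}\label{EqCompare}
 n^{-\beta/(\beta+d)}\lesssim\varphi_n\lesssim n^{-\beta/(2\beta+d)},\qquad
 \varphi_n/2\le\psi_n\le\varphi_{n/\log n}\le\varphi_n\log n.
\end{equation}

\begin{theorem}\label{ThmRates}
Let $f$ be log-concave and known, and let $r\ge1$, $L>0$, $\beta>0$.
\begin{enumerate}
\item The minimax risk satisfies $\inf_T\mathcal R_n(T,\beta)\asymp\varphi_n(\beta)$.
\item If $\beta\le\ell+1$, the estimator of Theorem \ref{ThmOracle}, which uses neither $\beta$ nor $L$, satisfies $\mathcal R_n(\hat\theta,\beta)\lesssim\psi_n(\beta)$.
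\item If $\E_0[\abs{T_n}^r]^{1/r}\lesssim n^{-\gamma}\psi_n(\beta)$ for some $\gamma>0$, then $\mathcal R_n(T_n,\beta)\gtrsim\psi_n(\beta)$. The hypothesis holds whenever $\mathcal R_n(T_n,\beta')\lesssim(\log n)^C\varphi_n(\beta')$ for some $\beta'>\beta$ and $C\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\delta,\tau)$ be $(\varphi_n,2)$ or $(\psi_n,\log n)$, and put $h=\delta^{1/\beta}$. By \eqref{EqCompare}, $h\to0$ and $nh^d\to\infty$. So there is $k$ with $h_k\asymp h$, and $V_k(g)\lesssim\delta$ if $\beta\le\ell+1$. The definition of $\delta$ implies $s(n(2\delta)^{d/\beta},\tau)\le2\delta$. By Lemma \ref{LemD}(b), $s(N_k,\tau')\lesssim\delta$ for all $2\le\tau'\lesssim\tau$. Since $\tau_k\lesssim\log n$, Theorem \ref{ThmOracle} gives (b). Applied with $\ell\ge\beta-1$ to the single neighbourhood $U_k$, for which the critical value is $A$, it gives the upper bound in (a).

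For the lower bounds fix a smooth function $\Phi$ supported in $[-1,1]^d$ with $0\le\Phi\le\Phi(0)=1$. Let $\eta\in(0,1)$. By convexity one of the numbers $u=\pm\eta\delta$ satisfies $nh^dD_\tau(u)\le\eta$. For small $\eta$ the function $g=u\Phi((\cdot-x)/h)$ lies in $\Sigma(\beta,L)$, and $\sum_iD_\tau(g(x_i))\le3^d\eta$ for large $n$. With $\tau=2$, Lemma \ref{LemLower} completes the proof of (a). For (c) choose in addition $3^d\eta\le\gamma/4$. For large $n$ we have $\PP_0(\abs{T_n}\ge\abs u/2)\le n^{-\gamma/2}$, and Lemma \ref{LemLower} with $\tau=\log n$ yields
\[ \PP_g\big(\abs{T_n-u}\ge\eta\psi_n/2\big)^{1/2}\ge e^{-\gamma/4}-e^{-\gamma/2}.\]

For the last assertion let $\delta=\varphi_n(\beta)$ and $\delta'=\varphi_n(\beta')\le\delta$. The defining equations and Lemma \ref{LemD}(c) give
\[ \delta^{d/\beta'-d/\beta}=(\delta/\delta')^{d/\beta'}D_2(\delta)/D_2(\delta')\lesssim(\delta/\delta')^{2+d/\beta'}.\]
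By \eqref{EqCompare} the left-hand side grows at least like a power of $n$. Hence so does $\psi_n(\beta)/\varphi_n(\beta')$.
\end{proof}

Whether there is any price at all can be read off from the mass that a shift moves out of the support,
\[ S(\delta):=\PP\big(\eps_1+\delta\notin(w_-,w_+)\big)\le H^2(\delta).\]

\begin{theorem}\label{ThmFree}
For a known log-concave density $f$ the following are equivalent.
\begin{enumerate}
\item For some $r$, $L$ and $\beta<\beta'$, one sequence of estimators attains the minimax rates on both $\Sigma(\beta,L)$ and $\Sigma(\beta',L)$.
\item For all $r$ and $\ell$, the estimator $\hat\theta$ attains the minimax rate on $\Sigma(\beta,L)$ for all $L$ and all $\beta\le\ell+1$.
\item The support of $f$ is bounded, and $S(\delta)\wedge S(-\delta)\gtrsim H^2(\delta)$ for small $\delta>0$.
\end{enumerate}
In this case $s(N,\tau)\le C_f\,s(N,2)$ for all $N\ge1$ and $\tau\ge2$, so that the oracle inequality of Theorem \ref{ThmOracle} contains no logarithm.
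\end{theorem}

The proof is in Section \ref{SecApp1}.

\subsection{Specific models}

For $y\in(w_-,w_+)$ put $X_\delta(y):=\log(f(y)/f(y+\delta))\in(-\infty,\infty]$, and abbreviate $X_\delta=X_\delta(\eps_1)$. Then $S(\delta)=\PP(X_\delta=\infty)$.

\begin{lemma}\label{LemSplit}
For $M\ge1$ there is a constant $C_M$, depending only on $M$, such that
\[ D_\tau(\delta)\ge\frac{S(\delta)}2,\qquad
1-e^{-D_\tau(\delta)}\le\frac{C_M}\tau H^2(\delta)+\E\Big[\Big(1\wedge\frac{X_\delta}\tau\Big){\bf 1}(X_\delta>M)\Big].\]
\end{lemma}

\begin{proof}
Write $\lambda=1/\tau$, $f_0=f$ and $f_1=f(\cdot+\delta)$. Then $e^{-D_\tau(\delta)}=\int f_0^{1-\lambda}f_1^\lambda$. H\"older's inequality on $\{f_1>0\}$ bounds this by $(1-S(\delta))^{1-\lambda}\le e^{-S(\delta)/2}$. Next,
\[ 1-e^{-D_\tau(\delta)}=\int\big((1-\lambda)f_0+\lambda f_1-f_0^{1-\lambda}f_1^\lambda\big).\]
Because $e^{-z}\ge1-z$, the integrand is at most $\lambda(f_0\log(f_0/f_1)-f_0+f_1)$. Where $f_0\le e^Mf_1$, this is at most $\lambda C_M(\sqrt{f_0}-\sqrt{f_1})^2$, as $(z\log z-z+1)/(\sqrt z-1)^2$ is bounded on $[0,e^M]$. Elsewhere the integrand is bounded both by $f_0$ and by $\lambda f_0\log(f_0/f_1)$.
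\end{proof}

Suppose that $\E[X_{\pm\delta}{\bf 1}(1<X_{\pm\delta}<\infty)]\lesssim H^2(\delta)$ holds for a sign at which $S(\pm\delta)$ has the smaller order. Then the lemma and $D_2/\tau\le D_\tau\le2D_2$ give, for small $\delta>0$,
\begin{equation}\label{EqSplit}
 \underline D_\tau(\delta)\asymp\big(S(\delta)\wedge S(-\delta)\big)+H^2(\delta)/\tau.
\end{equation}
Recall also from \eqref{EqCompare} that $\log(1/\psi_n)\asymp\log n$.

\begin{example}
For Gaussian errors $D_\tau(\delta)\asymp\delta^2/\tau$ by direct calculation. For Laplace errors \eqref{EqSplit} gives the same order, and we recover $\psi_n\asymp(\log n/n)^{\beta/(2\beta+d)}$. For standard exponential errors and $\delta>0$ we have $S(\delta)=0$, $X_\delta=\delta$ and $H^2(\delta)\asymp\delta$. Thus $\psi_n\asymp(\log n/n)^{\beta/(\beta+d)}$, in agreement with Jirak et al.\ (2014).
\end{example}

\begin{example}
Let $f(y)\propto y^{\alpha_1-1}(1-y)^{\alpha_2-1}$ on $(0,1)$ with $\alpha:=\alpha_1\wedge\alpha_2\ge1$. It is classical that $H^2(\delta)$ is of order $\delta^\alpha$, $\delta^2\log(1/\delta)$ or $\delta^2$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$; see Ibragimov and Has'minskii (1981) for such calculations. Clearly $S(\delta)\asymp\delta^{\alpha_2}$ and $S(-\delta)\asymp\delta^{\alpha_1}$. Since $X_\delta(y)\le(\alpha_2-1)\log\frac{1-y}{1-y-\delta}$, the set $\{1<X_\delta<\infty\}$ lies within $O(\delta)$ of the right end point, and the expectation of $X_\delta$ over it is $O(\delta^{\alpha_2})$. The other sign is symmetric. So
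\[ \underline D_\tau(\delta)\asymp\delta^{\alpha_1\vee\alpha_2}+H^2(\delta)/\tau.\]
For $\alpha_1=\alpha_2<2$ we get $\psi_n\asymp\varphi_n\asymp n^{-\beta/(\alpha\beta+d)}$. Otherwise $\delta^{\alpha_1\vee\alpha_2}\lesssim H^2(\delta)/\log(1/\delta)$, and $\psi_n\asymp\varphi_{n/\log n}$.
\end{example}

\begin{example}
Let $f(y)\propto(\log(e/y))^{-\gamma}$ on $(0,1)$ with $\gamma\in[0,1]$. The derivative $\gamma/(y\log(e/y))$ of $\log f$ is non-increasing and at most $1/y$. So $f$ is log-concave and $X_{-\delta}(y)\le\log\frac y{y-\delta}$ for $y>\delta$, which gives $\E[X_{-\delta}{\bf 1}(1<X_{-\delta}<\infty)]\lesssim\delta$. Further, $H^2(\delta)\asymp S(\delta)\asymp\delta$ and $S(-\delta)\asymp\delta(\log(1/\delta))^{-\gamma}$. By \eqref{EqSplit},
\[ \varphi_n\asymp n^{-\beta/(\beta+d)},\qquad\psi_n\asymp\big((\log n)^\gamma/n\big)^{\beta/(\beta+d)}.\]
Every power between no loss and Lepski's loss occurs, with the same minimax rate.
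\end{example}

\section{Unknown error laws}\label{SecUnknown}

We now drop log-concavity and the knowledge of the error law, and impose conditions at the end points only.

\begin{assumption}\label{AssEdge}
The errors take values in $[-w,w]$ for some unknown $w>0$. For $G_\pm(t):=\PP(\pm\eps_1>w-t)$ there is a constant $C_*\ge1$ such that, for all $G,G'\in\{G_+,G_-\}$ and $0<t\le u\le w$, we have $G'(u)>0$ and
\[ C_*^{-1}(t/u)^{C_*}\le G(t)/G'(u)\le C_*(t/u)^{1/C_*}.\]
\end{assumption}

Thus $g(x_i)$ is the centre of the support of $Y_i$. Let $\mathcal Q_j$ be the partition of $[0,1)^d$ into dyadic cubes of side $h_j$. For a cube $Q$ let $e_Q(y):=\min_{P\in\mathcal P}\max_{x_i\in Q}\abs{y_i-P(x_i)}$. We estimate $w$ by
\[ \hat w:=\min_{0\le j\le K}\hat w_j,\qquad
\hat w_j:=2\max_{Q\in\mathcal Q_j}e_Q(Y)-\frac1{\abs{\mathcal Q_j}}\sum_{Q\in\mathcal Q_j}e_Q(Y).\]
On small cubes the largest $e_Q$ tends to fall short of $w$. Adding its distance from the average makes up for this without any knowledge of the law. Let $\check\theta$ be the output of the algorithm in Section \ref{SecAlgo} with $a(y)=\max_iy_i-\hat w$ and $b(y)=\min_iy_i+\hat w$. Then $v_k(y)=(\max_{x_i\in U_k}\abs{y_i}-\hat w)_+$, and $e_Q$, $L_k$, $R_k$ are values of linear programs. The degree $\ell$ is the only tuning parameter.

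\begin{theorem}\label{ThmUnknown}
Grant Assumption \ref{AssEdge}. For all $\beta\le\ell+1$, $L>0$ and $r\ge1$,
\[ \mathcal R_n(\check\theta,\beta)\lesssim\chi_n(\beta):=\sup\{\delta\in(0,w]:\ n\delta^{d/\beta}G_+(\delta)\le1\}.\]
If $G_\pm(t)\asymp t^\alpha$ for some $\alpha>0$, then $\chi_n(\beta)\asymp n^{-\beta/(\alpha\beta+d)}$. Every log-concave law that satisfies the conditions of Theorem \ref{ThmFree} and has $w_-=-w_+$ satisfies the assumption, and then $\chi_n(\beta)\asymp\varphi_n(\beta)$.
\end{theorem}

\begin{proof}
Put $\delta=\chi_n(\beta)$. The assumption gives $n^{-\beta/d}\lesssim\delta\lesssim n^{-c}$ for some $c>0$, and $n\delta^{d/\beta}\asymp1/G_+(\delta)\to\infty$. Choose $k$ with $h_k\asymp\delta^{1/\beta}$. Then $N_kG_+(\delta)\asymp1$, and $\abs{\mathcal Q_k}$ is at least a positive power of $n$. For a cube $Q$ with blocks $B$ put
\[ W_Q:=\max_B\,\max\Big(w-\max_{x_i\in B}\eps_i,\ w+\min_{x_i\in B}\eps_i\Big)\in[0,2w].\]
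For $Q\in\mathcal Q_k$ and $1\le t\le2w/\delta$ we have
\[ \PP(W_Q>t\delta)\le2J\exp\big(-N_k\min\nolimits_\pm G_\pm(t\delta)\big)\le2J\exp\big(-c't^{1/C_*}\big),\]
so that $\norm{W_Q}_r\lesssim\delta$.

If the algorithm is run with the true $w$, all $Z_j$ vanish, and Proposition \ref{PropDet} bounds the error by $3V_k(g)+2W_{U_k}$. The quantities $L_j$, $R_j$, and hence the output, are $2$-Lipschitz functions of the width used. It thus suffices to show $\norm{\hat w-w}_r\lesssim\delta$.

Put $d_Q:=w-e_Q(\eps)$. Every polynomial is non-negative or non-positive throughout some block of $Q$. Together with the choice $P=0$ this shows
\[ 0\le w-\max_{x_i\in Q}\abs{\eps_i}\le d_Q\le W_Q.\]
On cubes of side at most $h_k$ the function $g$ is within $O(\delta)$ of a polynomial, so $e_Q(Y)=w-d_Q+O(\delta)$. Let $\bar W$ be the average of $W_Q$ over $\mathcal Q_k$. Then $\norm{\bar W}_r\lesssim\delta$ and
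\[ \hat w\le\hat w_k\le w+\bar W+O(\delta).\]
Since $e_Q$ increases with $Q$, we have for $j\ge k$
\[ \hat w_j\ge\max_{Q\in\mathcal Q_j}e_Q(Y)\ge\max_{Q\in\mathcal Q_k}e_Q(Y)\ge w-\bar W-O(\delta).\]

For $j<k$ let $\bar d_j$ be the average of $d_Q$ over $\mathcal Q_j$. Then
\[ \hat w_j\ge w+\bar d_j-2\min_{Q\in\mathcal Q_j}d_Q-O(\delta).\]
Let $t$ be the largest of the numbers $2^{-i}w$, $i\ge0$, with $N_j(G_++G_-)(t)\le1/2$. By the assumption, $N_jG_\pm(t)\gtrsim1$, uniformly in $j$. For $Q\in\mathcal Q_j$,
\[ \PP(d_Q\ge t)\ge\big(1-1/(2N_j)\big)^{\kappa N_j}\ge2^{-\kappa}=:p.\]
Split each block of $Q$ into two parts with at least $N_j/3$ points each. If every first part contains an error above $w-pt/4$ and every second part an error below $-w+pt/4$, then $d_Q\le pt/4$. Since $N_jG_\pm(pt/4)\gtrsim1$, this has probability at least some constant $p'>0$. The $d_Q$, $Q\in\mathcal Q_j$, are independent. By Hoeffding's inequality,
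\[ \bar d_j\ge pt/2\ge2\min_{Q\in\mathcal Q_j}d_Q\]
therefore holds with probability at least $1-2\exp(-c''\abs{\mathcal Q_j})$. The union of the exceptional events over $j<k$ has probability smaller than any power of $n$. On it we use $w-\hat w\le w$. This proves the risk bound.

The case $G_\pm(t)\asymp t^\alpha$ is immediate. In the log-concave case Theorem \ref{ThmFree}(c) says $G_\pm\asymp H^2\asymp D_2$ near zero. Lemma \ref{LemD} gives $(t/u)^2\lesssim D_2(t)/D_2(u)\le t/u$ for small $t\le u$, and $G_\pm\asymp1$ away from zero. The last assertion follows.
\end{proof}

\begin{remark}
In contrast to Theorem \ref{ThmOracle}, this result uses the regularity of $g$ away from $x$, in order to estimate $w$. We make no claim about unknown laws outside Assumption \ref{AssEdge}.
\end{remark}

\section{Selection from estimator values}\label{SecValues}

We return to the second question of the introduction. Let the errors be uniform on $[-1,1]$. Let $U_k$ consist of $2^k$ design points, with $U_0=\{x\}$ and $n=2^K$. The base estimators are the local midranges
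\[ \tilde\theta_k:=\tfrac12\Big(\max_{x_i\in U_k}Y_i+\min_{x_i\in U_k}Y_i\Big),\]
which are the limits of the M-estimators with contrast $\abs\cdot^p$ as $p\to\infty$. For constant $g$ they have the optimal rate $2^{-k}$. Define an oracle index and a data-driven index by
\begin{align*}
k^*&:=\max\Big\{k:\ \max_{U_k}g-\min_{U_k}g\le2^{-k}\Big\},\\
\hat k&:=\max\Big\{k:\ \max_{x_i\in U_k}Y_i-\min_{x_i\in U_k}Y_i\le2+2^{-k}\Big\}.
\end{align*}
We write $\PP_\theta$ for the law under $g\equiv\theta$.

\begin{theorem}\label{ThmValues}
In this model the following holds with absolute constants $c,C>0$.
\begin{enumerate}
\item For every $g$ and $t\ge0$,
\[ \PP_g\big(\abs{\tilde\theta_{\hat k}-g(x)}>(2+t)2^{-k^*}\big)\le2e^{-t/2}.\]
\item Let $T$ be any measurable function of $(\tilde\theta_0,\ldots,\tilde\theta_K)$. Let $k\le K$, $2^{-k}\le\delta\le1/16$ and $g=\delta{\bf 1}_{U_k}$. Then
\[ \PP_g\big(\abs{T-g(x)}\ge\delta/8\big)\ge c\qquad\text{or}\qquad
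\sup_{\theta}\PP_\theta\big(\abs{T-\theta}\ge\delta/4\big)\ge\frac c{n\delta}\,e^{-C2^k\delta}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\hat k\ge k^*$ surely. All observations in $U_{\hat k}$, and thus in $U_{k^*}$, lie within $1+2^{-k^*}$ of $\tilde\theta_{\hat k}$. Hence
\[ \tilde\theta_{\hat k}-g(x)\le2\cdot2^{-k^*}+\Big(1+\min_{x_i\in U_{k^*}}\eps_i\Big).\]
The bracket exceeds $t2^{-k^*}$ with probability at most $e^{-t/2}$. The lower deviation is symmetric, which proves (a). Part (b) is proved in Section \ref{SecApp2}.
\end{proof}

\begin{corollary}
Let $k=\lfloor K/2\rfloor$ and $r>1$. The estimator $\tilde\theta_{\hat k}$ has risk $O(n^{-1})$ at constants and $O(n^{-1/2})$ at all multiples of ${\bf 1}_{U_k}$. Let $T_n$ be measurable functions of $(\tilde\theta_0,\ldots,\tilde\theta_K)$.
\begin{enumerate}
\item If $T_n$ has risk $O(n^{-1})$ uniformly at constants, then its maximal risk over $g=\delta{\bf 1}_{U_k}$, $0\le\delta\le1$, is at least of order $n^{-1/2}\log n$.
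\item If $\sup_\theta\PP_\theta(\abs{T_n-\theta}\ge t/n)\le C_0e^{-t/C_0}$ for some $C_0$ and all $t,n$, as is true for $\tilde\theta_{\hat k}$, then $T_n$ is not consistent at $g={\bf 1}_{U_k}/16$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from $k^*=K$ and $k^*\ge k$, respectively. For (a) take $\delta=\eta2^{-k}\log n$ with $0<C\eta<(r-1)/2$. The second alternative in Theorem \ref{ThmValues}(b) would give
\[ \sup_\theta\E_\theta[\abs{T_n-\theta}^r]\gtrsim\delta^{r-1}n^{-1-C\eta}\gtrsim n^{-r}\,n^{(r-1)/2-C\eta},\]
which is impossible for large $n$. So the first alternative holds. For (b) take $\delta=1/16$. The second alternative would bound a probability of order $e^{-n/(64C_0)}$ from below by $cn^{-1}e^{-C\sqrt n}$, which is again impossible.
\end{proof}

\begin{remark}
The lower bound covers Lepski's rule with any critical values, and every aggregation scheme that sees only the midranges. It is a statement about this family of base estimators. Other families may carry information about the range in their values.
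\end{remark}

\section{Appendix}\label{SecApp}

\subsection{Proof of Theorem \ref{ThmFree}}\label{SecApp1}

Assume (c). By Lemma \ref{LemSplit}, $\underline D_\tau(\delta)\gtrsim D_2(\delta)$ for small $\delta$, uniformly in $\tau$. By convexity this gives $\psi_n\lesssim\varphi_n$, and hence (b). It also gives $s(N,\tau)\le C_fs(N,2)$ for large $N$. For bounded $N$ use $s(N,\tau)\le w_+-w_-$. Clearly (b) implies (a).

Assume (a). By Theorem \ref{ThmRates}(c), $\psi_n(\beta)\le C\varphi_n(\beta)$ for all large $n=\nu^d$. The sequence $\varphi_n=\varphi_n(\beta)$ tends to zero, and by convexity its terms for consecutive $\nu$ differ by a factor of at most $2^d$. For each small $\delta>0$ we can thus choose $n$ with $2C\varphi_n\le\delta\le2^{d+1}C\varphi_n$, and $n\to\infty$ as $\delta\to0$. Since $\delta>\psi_n(\beta)$,
\[ \underline D_{\log n}(\delta)>\frac1{n\delta^{d/\beta}}\gtrsim D_2(\varphi_n)\gtrsim H^2(\delta),\]
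where the last step uses Lemma \ref{LemD}(c). In Lemma \ref{LemSplit} the term $C_MH^2(\delta)/\log n$ is negligible against this. So there is $c_1>0$, \emph{independent of $M$}, such that for every $M$
\begin{equation}\label{EqLarge}
 \PP(X_\delta>M)\ge c_1H^2(\delta)\quad\text{for }0<\delta<\delta_0(M).
\end{equation}
Fix $M\ge2$ with $e^{-M}<c_1/16$.

By log-concavity $X_\delta(y)$ is non-decreasing in $y$. Put $y_\delta:=\inf\{y:X_\delta(y)>M\}$ and $\bar F(y):=\PP(\eps_1>y)$, so that $\PP(X_\delta>M)=\bar F(y_\delta)$. At every interior point $X_\delta(y)\to0$ as $\delta\to0$, whence $y_\delta\to w_+$. Together with \eqref{EqLarge} this shows that $y_\delta$ is finite for small $\delta$. For $y>y_\delta$ we have $f(y+\delta)\le e^{-M}f(y)$, and therefore
\[ \bar F(y_\delta+\delta)\le e^{-M}\bar F(y_\delta),\qquad H^2(\delta)\ge(1-e^{-M/2})^2\bar F(y_\delta)\ge\bar F(y_\delta)/4.\]
Applying \eqref{EqLarge} at $\delta/2$ we find
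\[ \bar F(y_{\delta/2})\ge c_1H^2(\delta/2)\ge\frac{c_1}4H^2(\delta)\ge\frac{c_1}{16}\bar F(y_\delta)>\bar F(y_\delta+\delta).\]
Thus $y_{\delta/2}<y_\delta+\delta$ for all small $\delta$. Iteration along $\delta,\delta/2,\delta/4,\ldots$ gives $w_+\le y_\delta+2\delta$. So $w_+$ is finite and
\[ S(2\delta)=\bar F(w_+-2\delta)\ge\bar F(y_\delta)\ge c_1H^2(\delta)\ge\frac{c_1}4H^2(2\delta).\]
The left end point is treated by reflection. This proves (c).\qed

\subsection{Proof of Theorem \ref{ThmValues}(b)}\label{SecApp2}

We deform data from the step function into data that are possible under a constant function, without changing any midrange. Design points are identified with their indices. Choose $j$ with $1/(4\delta)<2^j\le1/(2\delta)$. Then $2^j>4$ and $j+1\le k$. Let $E$ be the set of $Y$ in the support of $\PP_g$, with distinct non-zero coordinates, such that
\begin{itemize}
\item $\abs{Y_i}\le1-4\delta$ on $U_j$;
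\item $U_{j+1}\setminus U_j$ contains an observation above $1$ and an observation below $-1+3\delta$;
\item $Y_i\ge-1+1/(8n)$ outside $U_k$;
\item at most $C_12^k\delta$ observations in $U_k$ lie in $[-\delta,\delta]$.
\end{itemize}
Under $\PP_g$ the first three events are independent. The first has probability $(1-4\delta)^{2^j}\ge e^{-4}$. Splitting $U_{j+1}\setminus U_j$ into halves shows that the second has probability at least $(1-e^{-1/16})^2$. The third has probability at least $1/2$. The fourth fails with probability at most $1/C_1$, by Markov's inequality. For a suitable absolute constant $C_1$ we thus have $\PP_g(E)\ge2c$, with an absolute $c>0$.

For $Y\in E$ put $t:=(\max_iY_i-1)/2\in(0,\delta/2]$, and define $Y'$ by
\[ Y_i':=\begin{cases}Y_i,&i\in U_j,\\ Y_i-t\operatorname{sgn}(Y_i),&i\in U_k\setminus U_j,\\ Y_i+t,&i\notin U_k.\end{cases}\]
On $U_m$ with $m\le j$ nothing changes. For $j<m\le k$ the first two properties of $E$ show that the maximum over $U_m$ decreases by $t$ and the minimum increases by $t$. The same is true for $m>k$. Indeed, the maximum over $U_k$ goes from $1+2t$ to $1+t$, while the observations outside $U_k$ are at most $1$ before and at most $1+t$ after the change. So $Y$ and $Y'$ have the same midranges, and $T(Y')=T(Y)$. Moreover $\max_iY_i'=1+t$ and $\min_iY_i'\ge-1+t+1/(8n)$. Consequently
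\begin{equation}\label{EqSupport}
 Y'\in[\theta-1,\theta+1]^n\quad\text{for all }\theta\in[t,t+1/(8n)]\subset[0,5\delta/8].
\end{equation}

Partition $E$ according to the signs of the observations and the position of the largest one. On each piece $Y\mapsto Y'$ is affine with determinant $1/2$, because the largest coordinate $y$ is sent to $(y+1)/2$ and the others are shifted by functions of $y$. From $Y'$ we recover $t=\max_iY_i'-1$. We then recover every $Y_i$, except when $i\in U_k\setminus U_j$ and $\abs{Y_i'}<t$. For such $i$ there are two possibilities, and $\abs{Y_i}\le2t\le\delta$. So each point has at most $2^{C_12^k\delta}$ preimages in $E$.

Suppose that the first alternative of the theorem fails. Then $E_1:=E\cap\{T>7\delta/8\}$ has $\PP_g$-probability at least $c$, that is, Lebesgue measure at least $c2^n$. Its image has Lebesgue measure at least $\frac c22^n2^{-C_12^k\delta}$, and $T>7\delta/8$ on the image. By \eqref{EqSupport} and Fubini's theorem,
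\[ \int_0^{5\delta/8}\PP_\theta(T>7\delta/8)\,d\theta\ge\frac c{16n}\,2^{-C_12^k\delta}.\]
For these $\theta$ the event $T>7\delta/8$ implies $\abs{T-\theta}\ge\delta/4$. After decreasing $c$, the second alternative follows.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item {\sc Brown, L. D.} and {\sc M. G. Low} (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\sl Annals of Statistics} {\bf 24}, 2524--2535.

\item {\sc Cai, T. T.} and {\sc M. G. Low} (2005). On adaptive estimation of linear functionals. {\sl Annals of Statistics} {\bf 33}, 2311--2343.

\item {\sc Chichignoud, M.} (2012). Minimax and minimax adaptive estimation in multiplicative regression: locally Bayesian approach. {\sl Probability Theory and Related Fields} {\bf 153}, 543--586.

\item {\sc Chichignoud, M.} and {\sc J. Lederer} (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. {\sl Bernoulli} {\bf 20}, 1560--1599.

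\item {\sc Compton, S.} and {\sc G. Valiant} (2025). Attainability of two-point testing rates for finite-sample location estimation. {\tt arXiv:2502.05730}.

\item {\sc Goldenshluger, A.} and {\sc A. Nemirovski} (1997). On spatially adaptive estimation of nonparametric regression. {\sl Mathematical Methods of Statistics} {\bf 6}, 135--170.

\item {\sc Ibragimov, I. A.} and {\sc R. Z. Has'minskii} (1981). {\sl Statistical Estimation: Asymptotic Theory}. Springer, New York.

\item {\sc Jirak, M., A. Meister} and {\sc M. Rei\ss} (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\sl Annals of Statistics} {\bf 42}, 1970--2002.

\item {\sc Katkovnik, V.} and {\sc V. Spokoiny} (2008). Spatially adaptive estimation via fitted local likelihood techniques. {\sl IEEE Transactions on Signal Processing} {\bf 56}, 873--886.

\item {\sc Lepski, O. V.} (1990). On a problem of adaptive estimation in Gaussian white noise. {\sl Theory of Probability and its Applications} {\bf 35}, 454--466.

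\item {\sc Lov\'asz, L.} and {\sc S. Vempala} (2007). The geometry of logconcave functions and sampling algorithms. {\sl Random Structures and Algorithms} {\bf 30}, 307--358.

\item {\sc M\"uller, U. U.} and {\sc W. Wefelmeyer} (2010). Estimation in nonparametric regression with non-regular errors. {\sl Communications in Statistics -- Theory and Methods} {\bf 39}, 1619--1629.

\item {\sc Pensia, A., V. Jog} and {\sc P.-L. Loh} (2024). The sample complexity of simple binary hypothesis testing. {\sl Proceedings of the 37th Conference on Learning Theory}.

\item {\sc Pr\'ekopa, A.} (1973). On logarithmic concave measures and functions. {\sl Acta Scientiarum Mathematicarum (Szeged)} {\bf 34}, 335--343.

\item {\sc Rei\ss, M., Y. Rozenholc} and {\sc C. A. Cuenod} (2009). Pointwise adaptive estimation for robust and quantile regression. {\tt arXiv:0904.0543}.

\item {\sc Wang, Q.} and {\sc C. Gao} (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. {\tt arXiv:2609.20749}.
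\end{list}

\end{document}
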